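# NECESSARY AND SUFFICIENT CONDITIONS FOR CONSISTENCY OF PRESMOOTHING IN FUNCTIONAL LINEAR REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the presmoothed principal components estimator in the functional linear model, which keeps $k_n$ empirical eigenvalues and adds $\alpha_n\ge0$ to each. For a bounded covariate with regularly decaying eigenvalues, ties allowed, we give necessary and sufficient conditions for weak and for strong consistency. We also characterize the tuning sequences that are consistent for every covariate distribution. In the strong case, the smallest admissible regularization level is of order $\log\log n/n$ for geometric eigenvalues, $\log n/n$ over all bounded covariates, and $\log^2n/n$ over all square integrable covariates, each boundary being excluded. Finally, we show that presmoothing lowers the prediction error even when the truncation bias is not negligible, and that the gain can be of first order.

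**Key words and phrases:** Functional linear regression, functional principal components analysis (FPCA), presmoothing, strong consistency, universal consistency.

## 1. Introduction

When the explanatory variable in a regression is a curve, the slope can only be recovered after regularization. A basic question is how little regularization one can use and still converge to the true slope. We answer it for the FPCA estimator and its presmoothed version.

Let $(H,\langle\cdot,\cdot\rangle)$ be a real, separable, infinite-dimensional Hilbert space. We observe independent copies $(X_i,Y_i)$ of a pair satisfying
$$Y=\langle\theta,X\rangle+\epsilon,\tag{1.1}$$
where $\theta\in H$, $X$ is a centered random element of $H$, and $\epsilon$ is a centered error.

Cardot, Ferraty, and Sarda (1999) proved strong consistency of the FPCA estimator under conditions on the gaps between the covariance eigenvalues $\lambda_j$. Ferraty, González-Manteiga, Martínez-Calvo, and Vieu (2012), hereafter FGMV, introduced the presmoothed estimator and extended that result to it (their Theorem 2). They also compared the conditional errors of the two estimators (their Theorem 3). They found a second order gain, which for prediction requires a negligible truncation bias.

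Several other works give sufficient conditions or rates. Hall and Horowitz (2007) obtained minimax rates, with spacing conditions for FPCA and without them for ridge regression. Hörmann and Kidziński (2015) proved weak consistency for distinct eigenvalues and a data-driven dimension, allowing dependent data. Hucker and Wahl (2023) and Kim et al. (2026) bounded the prediction risk of principal component regression, and Amini (2021) studied truncated ridge regression for a fixed design.

The closest results are the gap-free bounds for spectral regularization of Caponnetto and De Vito (2007), Dicker, Foster, and Hsu (2017), and especially Blanchard and Mücke (2018). For a bounded covariate and a regularization level $\mu$, the stochastic error in $H$ is controlled there through $\operatorname{tr}\{\Gamma(\Gamma+\mu)^{-1}\}/(n\mu)$, where $\Gamma$ is the covariance operator, times logarithmic confidence factors. Such bounds lead to sufficient conditions for strong consistency. They lose logarithmic factors, say nothing about necessity, and concern a cut at a given spectral level rather than at a given number of components.

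In fixed dimension with a nonrandom design, least squares is strongly consistent as soon as its variance tends to zero (Lai, Robbins, and Wei (1979)). We know of no exact counterpart for FPCA, and an example shows that the answer must be different. Take $\lambda_j\asymp e^{-j}$ and $k_n=\lfloor\log n-\log\log\log n\rfloor$. By Theorem 1 below, for every bounded covariate with these eigenvalues and independent Gaussian errors, the FPCA estimator converges in probability but not almost surely.

Section 2 fixes the notation and recalls the theorem of FGMV. Section 3 states the results, Section 4 works out two examples, and Section 5 contains comments. Proofs and technical lemmas are in the Appendix.

## 2. Functional Linear Model and Presmoothed FPCA

Write $(x\otimes y)z=\langle y,z\rangle x$, let $\|\cdot\|_\infty$ be the operator norm, and abbreviate $\Gamma+\mu I$ to $\Gamma+\mu$. Set
$$\Gamma=E(X\otimes X),\qquad \Gamma_n=\frac1n\sum_{i=1}^nX_i\otimes X_i,\qquad \Delta_nx=\frac1n\sum_{i=1}^n\langle X_i,x\rangle Y_i .$$
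Let $(\lambda_j,v_j)$ and $(\hat\lambda_j,\hat v_j)$ be the eigenelements of $\Gamma$ and $\Gamma_n$, with nonincreasing eigenvalues and orthonormal bases of eigenvectors. Empirical ties are resolved by any measurable rule based on the covariates. The presmoothed estimator is
$$\hat\theta_{k_n}^{\alpha_n}=\sum_{j=1}^{k_n}\frac{\Delta_n\hat v_j}{\hat\lambda_j+\alpha_n}\hat v_j .\tag{2.1}$$
Here and in similar sums, terms with $\hat\lambda_j=0$ are set to zero. The standard FPCA estimator is the case $\alpha_n=0$. Throughout, the tuning sequences are deterministic, with
$$k_n\le n,\qquad k_n\to\infty,\qquad 0\le\alpha_n\to0 .$$
The estimator is *weakly* (*strongly*) *consistent* if $\|\hat\theta_{k_n}^{\alpha_n}-\theta\|\to0$ in probability (almost surely).

FGMV prove strong consistency for a bounded covariate, errors with exponential tails, and distinct eigenvalues, provided that
$$\frac{n\lambda_{k_n}^4}{\log n}\to\infty,\qquad \frac{n\lambda_{k_n}^2}{(\sum_{j\le k_n}a_j)^2\log n}\to\infty,\qquad \frac{\lambda_{k_n}^2}{\alpha_n}\to\infty,\tag{2.2}$$
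where $a_j=2\sqrt2/\min_{l\ne j}|\lambda_l-\lambda_j|$.

Our starting point is the decomposition $\hat\theta_{k_n}^{\alpha_n}-\theta=W_n-B_n$, where
$$G_n=\sum_{j\le k_n}\frac{\hat v_j\otimes\hat v_j}{\hat\lambda_j+\alpha_n},\quad Z_n=\sum_{i\le n}\epsilon_iX_i,\quad W_n=\frac1nG_nZ_n,\quad B_n=(I-G_n\Gamma_n)\theta .$$
We also use
$$\hat V_n=\frac1n\sum_{j\le k_n}\frac{\hat\lambda_j}{(\hat\lambda_j+\alpha_n)^2},\qquad \Lambda_m=\sum_{j\le m}\frac1{\lambda_j},\qquad m_n=\max\{j\le k_n:\lambda_j\ge\alpha_n\}.$$
The integer $m_n$, defined for all large $n$, is the effective number of components.

## 3. Exact Conditions for Presmoothing

Each result uses some of the following assumptions.

(H.1) $E\|X\|^2<\infty$ and $\operatorname{Ker}(\Gamma)=\{0\}$.

(H.2) $\|X\|\le c_1$ a.s.

(H.3) $E(\epsilon\mid X)=0$ and $E(e^{|\epsilon|/c_2}\mid X)\le2$ a.s., for some $c_2>0$.

(H.4) For some $K\ge1$ and all $m$, $\lambda_m\le K\lambda_{m+1}$ and $\sum_{j>m}\lambda_j\le K\lambda_m^2\Lambda_m$.

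(H.5) $E(\epsilon^2\mid X)\ge c_3>0$ a.s.

Assumption (H.4) involves only the order of magnitude of the eigenvalues, so ties are allowed. It holds for polynomial and for geometric decay.

### 3.1. Consistency

Let $\rho_r=\min\{n\lambda_{m_n}:2^r\le n<2^{r+1}\}$, and consider the conditions

(C.1) $\Lambda_{m_n}/n\to0$,

(C.2) $\sum_r\exp(-\eta\rho_r)<\infty$ for every $\eta>0$.

**Theorem 1.** *Under (H.1)–(H.5), for every $\theta\in H$:*

*(i) the estimator (2.1) is weakly consistent if and only if (C.1) holds;*

*(ii) it is strongly consistent if and only if (C.1) and (C.2) hold.*

*Sufficiency does not require (H.5).*

**Remark 1.** Necessity holds in each individual model, and not only in a least favourable one. Condition (C.2) has the form of the criterion of Prokhorov (1959) for the strong law of large numbers. It holds if $n\lambda_{m_n}/\log\log n\to\infty$, and fails if $n\lambda_{m_n}=O(\log\log n)$.

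The next result places no restriction on the spectrum.

**Theorem 2.** *Under (H.1)–(H.3), the estimator (2.1) is weakly consistent if*
$$\frac1n\sum_{j\le k_n}\frac1{\lambda_j+\alpha_n}\to0 .\tag{3.1}$$
*It is strongly consistent if, in addition, $n(\lambda_{k_n}+\alpha_n)/\log n\to\infty$.*

**Remark 2.** Since $k\lambda_k\le\operatorname{tr}\Gamma$, the first condition in (2.2) already implies both conditions of Theorem 2.

FGMV state their consistency theorem for errors that are only orthogonal to $X$, whereas (H.3) is conditional. That case can be improved directly. Assume (H.1), $E(\epsilon X)=0$, and $E(\|X\|^4+\epsilon^2\|X\|^2)<\infty$. The law of the iterated logarithm for square integrable Hilbert space variables (Ledoux and Talagrand (1991, Chap. 8)) gives
$$\|\Gamma_n-\Gamma\|_\infty+\|Z_n\|/n=O\big(\sqrt{\log\log n/n}\big)\quad\text{a.s.}$$
We have $\|W_n\|\le\|Z_n\|/\{n(\hat\lambda_{k_n}+\alpha_n)\}$, and $B_n\to0$ by Lemma A.1. Hence $n(\lambda_{k_n}+\alpha_n)^2/\log\log n\to\infty$ suffices for strong consistency.

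### 3.2. Universal consistency

The spectrum is unknown in practice, so we now ask which tuning sequences work for all covariates. For $s\in\{0,1,2\}$, consider the condition

(U.$s$) $\dfrac{n\alpha_n}{k_n+(\log n)^s}\to\infty$ along every subsequence on which $n\alpha_n^2\to0$.

**Theorem 3.** *Suppose that $\alpha_n$ is eventually nonincreasing. The estimator (2.1) is*

*(i) weakly consistent in every model satisfying (H.1) and (H.3) if and only if (U.0) holds;*

*(ii) strongly consistent in every model satisfying (H.1), (H.2), and (H.3) if and only if (U.1) holds;*

*(iii) strongly consistent in every model satisfying (H.1) and (H.3) if and only if (U.2) holds.*

*Condition (U.0) remains necessary in (i) if only bounded covariates are considered.*

**Remark 3.** With $\alpha_n=0$, condition (U.0) fails, so no deterministic $k_n$ makes the FPCA estimator universally consistent. Presmoothing does, under only a second moment of $X$.

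**Remark 4.** Take $k_n=\lceil\sqrt{\log n}\rceil$ and $\alpha_n=(\log n)^\gamma/n$. The three properties in Theorem 3 hold exactly when $\gamma>1/2$, $\gamma>1$, and $\gamma>2$, respectively. For $\gamma=1$, conditions (C.1), (C.2), and (3.1) hold for every spectrum, yet strong consistency fails for some bounded covariate. Thus (H.4) cannot be deleted from Theorem 1, and $\log n$ cannot be replaced by a sequence of smaller order in Theorem 2.

The cause is the truncation by rank. Within a cluster of close eigenvalues, the retained eigenvector can change polynomially many times between sample sizes $n$ and $2n$. Each change exposes the estimator to independent noise.

**Remark 5.** The norm of $W_n$ increases with $k_n$ and decreases with $\alpha_n$, and Lemma A.1 is proved path by path. All the sufficiency statements therefore extend to any data-driven $\hat k_n\le k_n$ and $\hat\alpha_n\ge\alpha_n$ such that $\hat k_n\to\infty$ and $\hat\alpha_n\to0$ a.s.

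### 3.3. Conditional errors

The prediction comparison in Theorem 3 of FGMV contains a bias term of unknown sign. We show that this term becomes negligible once the error is averaged over the new curve. Define
$$\mathcal R_n(\alpha)=E\big(\langle X_{n+1},\hat\theta_{k_n}^{\alpha}-\theta\rangle^2\mid X_1,\dots,X_n\big),\qquad V_n=\frac{\Lambda_{k_n}}n,$$
$$b_n^2=\sum_{j:\,\lambda_j<2\lambda_{k_n}}\langle\theta,v_j\rangle^2,\qquad \beta_n=\sum_{j\ge1}\frac{\lambda_{k_n}}{\lambda_j+\lambda_{k_n}}\langle\theta,v_j\rangle^2 .$$
For every $\theta$ we have $b_n^2\le3\beta_n\to0$. We assume

(H.6) $E(\epsilon^2\mid X)=\sigma^2>0$ a.s., $V_n\to0$, and $b_n^2\beta_n=o(V_n)$.

The last requirement holds whenever $b_n^2=O(V_n)$, and so when squared bias and variance are balanced.

**Theorem 4.** *Under (H.1)–(H.4) and (H.6), uniformly in $0<\alpha\le\lambda_{k_n}$,*
$$\mathcal R_n(\alpha)-\mathcal R_n(0)=-(1+o_P(1))\frac{\sigma^2}n\sum_{j\le k_n}\frac{\alpha(2\lambda_j+\alpha)}{(\lambda_j+\alpha)^2}+(1+o_P(1))\,\alpha^2\sum_{j\le k_n}\frac{\hat\lambda_j\langle\theta,\hat v_j\rangle^2}{(\hat\lambda_j+\alpha)^2}.\tag{3.2}$$
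*Moreover:*

*(i) if $0<\alpha_n=O(\lambda_{k_n}V_n)$, in particular if $0<\alpha_n=O(1/n)$, then $P\{\mathcal R_n(\alpha_n)<\mathcal R_n(0)\}\to1$;*

*(ii) if $\beta_n=O(V_n)$ and $k_n=O(\lambda_{k_n}\Lambda_{k_n})$, there are $c,c'>0$ such that*
$$P\{\mathcal R_n(c\lambda_{k_n})\le(1-c')\mathcal R_n(0)\}\to1 .$$

## 4. Examples

In this section we assume (H.1)–(H.3) and $E(\epsilon^2\mid X)=\sigma^2>0$.

### 4.1. Case A: polynomial decay

Let $\lambda_j\asymp j^{-a}$ with $a>1$. Then $\Lambda_m\asymp m^{a+1}$, and (C.1) implies (C.2). Weak and strong consistency are therefore both equivalent to
$$\min(k_n,\alpha_n^{-1/a})=o\big(n^{1/(a+1)}\big).$$
In comparison, the Cauchy–Schwarz inequality gives $\sum_{j\le k}a_j\ge ck^{a+2}$, so (2.2) requires $k_n^{4a+4}\log n=o(n)$.

Suppose also that $|\langle\theta,v_j\rangle|\le Cj^{-b}$ with $b>1/2$, and take the usual $k_n\asymp n^{1/(a+2b)}$. Then $V_n\asymp k_n^{1-2b}$ and $b_n^2=O(V_n)$, so Theorem 4(i) applies. If $2b<a+1$, then $\beta_n=O(V_n)$ as well, and presmoothing removes a fixed proportion of the prediction error.

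### 4.2. Case B: geometric decay

Let $\lambda_j\asymp e^{-aj}$ with $a>0$, $\alpha_n=0$, and $k_n=\lfloor a^{-1}(\log n-\gamma\log\log\log n)\rfloor$. Then
$$n/\Lambda_{k_n}\asymp n\lambda_{k_n}\asymp(\log\log n)^\gamma .$$
The estimator is weakly consistent if and only if $\gamma>0$, and strongly consistent if and only if $\gamma>1$. Condition (2.2) allows at most $(4a)^{-1}\log n$ components.

## 5. Comments

Theorems 1 and 3 replace the sufficient conditions (2.2) by characterizations, for a given model and for whole classes of models. Eigenvalue gaps appear in neither. Large clusters of eigenvalues do have an effect, but only a logarithmic one.

Some questions remain open. For an individual model that violates (H.2) or (H.4) we have only sufficient conditions, and we have not treated errors with polynomial tails. Theorem 4 is a statement in probability about the error averaged over the new curve. It does not assert a gain at every curve, and the constant $c$ in part (ii) depends on the model.

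## Appendix

The technical lemmas are proved in Section A.5. We write $P_{\mathcal X}$ for probability given the whole sequence $(X_i)$. Under $P_{\mathcal X}$ the errors are independent. The constants $c,C>0$ do not depend on $n$ and may change from line to line. By Lemma A.1, consistency in either sense is equivalent to $W_n\to0$ in the same sense.

### A.1. Proof of Theorem 1

For integers $n$ and $m$, put $A=\{n(\Gamma+\lambda_m)\}^{-1}$ and
$$D(n,m)=\max_{l\le2n}\|A\,l(\Gamma_l-\Gamma)\|_\infty,\qquad M(n,m)=\max_{l\le2n}\|AZ_l\|.\tag{A.1}$$
Let $n_r\in[2^r,2^{r+1})$ attain the minimum that defines $\rho_r$, and write $D_r=D(n_r,m_{n_r})$ and $M_r=M(n_r,m_{n_r})$.

*Sufficiency.* We compare $W_n$ with a ridge estimator, as is usual in spectral regularization, but keep the penalty fixed over a block of sample sizes. Suppose that $n'/2\le n\le2n'$ and $\rho:=n'\lambda_{m_{n'}}\le n\lambda_{m_n}$. Write $D=D(n',m_{n'})$ and $M=M(n',m_{n'})$. We claim that
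$$D\le\frac1{6K}\quad\Longrightarrow\quad\|W_n\|\le4(1+2K)M.\tag{A.2}$$

Let $J=n\Gamma+\rho$ and $F=n(\Gamma_n-\Gamma)$. Since $\|J^{-1}(n'\Gamma+\rho)\|_\infty\le2$, we have $\|J^{-1}F\|_\infty\le2D\le1/2$ and $\|J^{-1}Z_n\|\le2M$. Hence
$$\|(n\Gamma_n+\rho)^{-1}Z_n\|=\|(I+J^{-1}F)^{-1}J^{-1}Z_n\|\le4M .$$
Either $m_n=k_n$ or $\lambda_{m_n+1}<\alpha_n$. In both cases (H.4) gives $\rho\le n\lambda_{m_n}\le Kn(\lambda_{k_n}+\alpha_n)$. By Lemma A.3(iii), $n\Gamma_n\ge(1-2D)n\Gamma-D\rho$, so
$$n(\hat\lambda_{k_n}+\alpha_n)\ge(1-2D)\rho/K-D\rho\ge\rho/(2K).$$
Thus $(n\hat\lambda_j+\rho)/(n\hat\lambda_j+n\alpha_n)\le1+2K$ for $j\le k_n$. Comparing coordinates in the basis $(\hat v_j)$ proves (A.2).

Under (C.1), weak consistency follows from (A.2) with $n'=n$ and Lemma A.3(i). If (C.2) also holds, Lemma A.3(ii) and the Borel–Cantelli lemma give $D_r\to0$ and $M_r\to0$ a.s. Using (A.2) with $n'=n_r$ for all $n\in[2^r,2^{r+1})$ gives $W_n\to0$ a.s.

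*Necessity of (C.1).* Suppose that $\Lambda_{m_n}>\tau n$ along a subsequence. We may take $\tau>0$ as small as we wish. Let $m$ be the largest index with $\Lambda_m\le\tau n$. Then $m<m_n$, and $\Lambda_m\ge\tau n/(1+K)$ because $\Lambda_{m+1}\le(1+K)\Lambda_m$.

For small $\tau$, Lemma A.3(i) gives $P\{D(n,m)\le1/4\}\ge1/2$. On that event, $\lambda_j/2\le\hat\lambda_j\le3\lambda_j/2$ and $\alpha_n\le\lambda_j$ for $j\le m$. Therefore
$$\hat V_n\ge\frac{2\Lambda_m}{25n}\ge\frac{2\tau}{25(1+K)} .$$
By Lemma A.5, $W_n$ does not tend to zero in probability.

*Necessity of (C.2).* We may now assume (C.1), so that $\rho_r\to\infty$ and the events $\Omega_r=\{D_r\le1/20\}$ have probability tending to one. Suppose that $\sum_re^{-\eta\rho_r}=\infty$ for some $\eta>0$. Restrict $r$ to a parity class on which the series diverges.

Fix a large $r$, and write $n=n_r$, $m=m_n$, $\rho=\rho_r=n\lambda_m$, $l=\lfloor n/2\rfloor$, and $u=\hat v_m$. On $\Omega_r$, Lemma A.3(iii) gives $0.9\lambda_m\le\hat\lambda_m\le1.1\lambda_m$ and $\langle\Gamma u,u\rangle\le5\lambda_m/4$. Applying it again at sample size $l$,
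$$\sum_{l<i\le n}\langle X_i,u\rangle^2=n\hat\lambda_m-l\langle\Gamma_lu,u\rangle\ge\Big(\frac9{10}-\frac58-\frac9{80}\Big)\rho\ge\frac\rho7 .$$
Now $\langle W_n,u\rangle=\sum_{i\le n}w_i\epsilon_i$ with $w_i=\langle X_i,u\rangle/\{n(\hat\lambda_m+\alpha_n)\}$. The denominator lies in $[0.9\rho,2.1\rho]$, so
$$|w_i|\le\frac{2c_1}\rho,\qquad\sum_{l<i\le n}w_i^2\ge\frac1{32\rho}.$$

Let $c_*$ be the constant of Lemma A.5. Choose $\gamma>0$ with $256c_1^2\gamma\le1$ and $\gamma\log(1/c_*)\le\eta$, and put $g=\lfloor\gamma\rho\rfloor$. Each $w_i^2$ is at most $1/(64\rho g)$. By filling groups in turn, we can thus partition $\{l+1,\dots,n\}$ into $g$ groups, each with $\sum w_i^2\ge1/(64\rho g)$.

Condition on the covariates and on $\epsilon_1,\dots,\epsilon_l$. By Lemma A.5 and independence, with probability at least $c_*^g\ge e^{-\eta\rho}$, every group sum $\sum w_i\epsilon_i$ has the sign of $\sum_{i\le l}w_i\epsilon_i$ (taken positive if this is zero) and modulus at least $c_*/(8\sqrt{\rho g})$. In that case
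$$\|W_n\|\ge\frac{c_*}8\sqrt{g/\rho}\ge x:=\frac{c_*\sqrt\gamma}{12}.$$

Let $\mathcal F_r$ be generated by all covariates and $\epsilon_1,\dots,\epsilon_{n_r}$. Since $n_{r-2}\le l$, we have shown that
$$P(\|W_{n_r}\|\ge x\mid\mathcal F_{r-2})\ge e^{-\eta\rho_r}1_{\Omega_r}.$$
Because $P(\Omega_r)\to1$, the ratio $\sum_{r\le R}e^{-\eta\rho_r}1_{\Omega_r^c}\big/\sum_{r\le R}e^{-\eta\rho_r}$ tends to zero in mean. Hence $\sum_re^{-\eta\rho_r}1_{\Omega_r}=\infty$ a.s. By Lévy's conditional Borel–Cantelli lemma, $\|W_{n_r}\|\ge x$ infinitely often a.s. ∎

### A.2. Proof of Theorem 2

We use the following consequence of Lemmas 3.4 and 5.8 of Tropp (2012). If the $A_i$ are independent random matrices with $0\le A_i\le I$, then
$$E\operatorname{tr}\exp\Big(-\sum_iA_i\Big)\le\operatorname{tr}\exp\Big(-(1-e^{-1})\sum_iEA_i\Big).$$
Take for $A_i$ the compression of $X_i\otimes X_i/c_1^2$ to the span of $v_1,\dots,v_j$. By the min–max principle, $n\hat\lambda_j/c_1^2$ is at least the smallest eigenvalue of $\sum_iA_i$. Since $1-e^{-1}\ge5/8$, Markov's inequality gives
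$$P(\hat\lambda_j<\lambda_j/2)\le\sum_{l\le j}\exp\Big\{\frac n{c_1^2}\Big(\frac{\lambda_j}2-\frac{5\lambda_l}8\Big)\Big\}\le\sum_{l\le j}\exp\Big\{-\frac{n(\lambda_j+\lambda_l)}{16c_1^2}\Big\}.$$
So the event $E_n=\{\hat\lambda_j\ge\lambda_j/2\text{ for all }j\le m_n\}$ satisfies
$$P(E_n^c)\le\Big(\sum_{j\le m_n}\exp\Big\{-\frac{n(\lambda_j+\alpha_n)}{32c_1^2}\Big\}\Big)^2 .\tag{A.3}$$

On $E_n$ we have $\hat\lambda_j+\alpha_n\ge(\lambda_j+\alpha_n)/2$ for all $j\le k_n$, because $\lambda_j<\alpha_n$ when $m_n<j\le k_n$. In particular $\hat V_n\le2n^{-1}\sum_{j\le k_n}(\lambda_j+\alpha_n)^{-1}$ on $E_n$.

Under (3.1), the bound (A.3) tends to zero, since $e^{-y}\le1/y$. Under the additional condition it is summable, since $m_n\le n$. Both claims follow from Lemma A.4. ∎

### A.3. Proof of Theorem 3

*Sufficiency.* Under (U.$s$), $\alpha_n>0$ for large $n$, and
$$\hat V_n\le\min\Big\{\frac{k_n}{n\alpha_n},\ \frac1{n\alpha_n^2}\sum_j\min(\hat\lambda_j,\alpha_n)\Big\}.\tag{A.4}$$
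For fixed $m$, the last sum is at most $m\alpha_n+\operatorname{tr}\Gamma_n-\sum_{j\le m}\hat\lambda_j$. By the strong law, this bound tends a.s. to $\sum_{j>m}\lambda_j$. Hence the sum tends to zero a.s.

Every subsequence has a further subsequence on which $n\alpha_n^2$ either tends to zero or is bounded away from zero. In the first case use (U.$s$) and the first bound in (A.4). In the second, use the second bound and $n\alpha_n\ge c\sqrt n$. This shows that $\hat V_n\to0$ a.s. and $n\alpha_n/(\log n)^s\to\infty$, so Lemma A.4 applies.

*The form of the counterexamples.* We split an orthonormal basis of $H$ into consecutive finite blocks. The covariate is either zero or a multiple of one basis vector, with a symmetric random sign, and the error is independent of it. Then $n\Gamma_n$ is diagonal, with entries $S_j(n)=\sum_{i\le n}\langle X_i,e_j\rangle^2$.

Block $r$ receives probability at most $p=2^{-r}$ and is designed for a sample size $N=N_r$. Unused probability is placed at zero. In both constructions below, for fixed $p$, the contribution of the block to $E\|X\|^2$ tends to zero as $N\to\infty$. Let $d_0$ be the total dimension of the earlier blocks. Starting from $N_0=1$, we choose $N_r>N_{r-1}$ in a prescribed infinite set, so large that:

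- the contribution of block $r$ to $E\|X\|^2$ is at most $2^{-r}/N_{r-1}$;
- $k_n>2d_0$ for all $n\ge N_r$;
- the events about block $r$ that are shown below to have probability tending to one as $N\to\infty$ hold jointly with probability at least $1-2^{-r}$.

The last requirement does not depend on later blocks. Every basis vector receives positive variance, so (H.1) holds. By Markov's inequality, with probability at least $1-2^{2-r}$,
$$\sum_{j\text{ in blocks after }r}S_j(2N_r)<\frac12 .\tag{A.5}$$
Below, $e_1,\dots,e_d$ denote the vectors of the current block.

*Necessity of (U.0).* If (U.0) fails, there are $C_0\ge1$ and an infinite set of integers $N$ along which $N\alpha_N^2\to0$ and $N\alpha_N\le C_0k_N$. Put $L=1+N\alpha_N=o(\sqrt N)$ and $d=\lceil L\rceil$. For each $j\le d$, let
$$X=\pm\{Ld/(pN)\}^{1/2}e_j\quad\text{with total probability }p/d.$$
These values tend to zero, so we may arrange $\|X\|\le1$. Take standard Gaussian errors.

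We have $ES_j(N)=L$. By Chebyshev's inequality, all the $S_j(N)$, $j\le d$, lie in $[L/2,3L/2]$, except with probability at most $4d^2/(pN)\to0$. Together with (A.5), this shows that at least $\min(d,k_N-d_0)\ge L/(4C_0)$ of the $k_N$ largest eigenvalues of $N\Gamma_N$ lie in that interval. Each contributes at least $2/(25L)$ to $\hat V_N$.

Thus $P\{\hat V_{N_r}\ge1/(50C_0)\}\to1$, and Lemma A.5 rules out weak consistency. This proves that (U.0) is necessary in all three parts.

*Necessity of (U.1) and (U.2).* Let $s\in\{1,2\}$, and suppose that (U.0) holds but (U.$s$) fails. Then $N\alpha_N\le C_0L$ for infinitely many $N$, where now $L=(\log N)^s$. By monotonicity, $n\alpha_n\le2C_0L$ for $N\le n\le2N$.

If $s=1$, take $\kappa=1$ and standard Gaussian errors. If $s=2$, take $\kappa=L$ and errors with density $e^{-|y|}/2$. Put
$$d=\lfloor N^{1/7}\rfloor,\qquad n_j=N+j\lfloor N/d\rfloor,\qquad t_j=n_j/N\in(1,2],\qquad j\le d .$$
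Distinct $t_j$ differ by at least $1/(2d)$. Each coordinate $j\le d$ has two kinds of draws:

- *large draws* $X=\pm\{\kappa(5-t_j^2)\}^{1/2}e_j$, with total probability $d^{-2/3}/N$;
- *small draws* $X=\pm\{2d(L+2\kappa t_j)/(pN)\}^{1/2}e_j$, with total probability $p/(2d)$.

For large $N$, the block has probability at most $p$ and contributes at most $9dL/N$ to $E\|X\|^2$. If $s=1$, then $\|X\|\le2$. The following three events have probability tending to one.

(a) No coordinate receives two large draws by time $2N$. The failure probability is at most $2d^{-1/3}$.

(b) The set $\mathcal J$ of coordinates with a large draw by time $N$ has at least $d^{1/3}/2$ elements. This follows from (a), since the number of such draws is binomial with mean $d^{1/3}$.

(c) For all $j\le d$ and $n\le2N$, the contribution of the small draws to $S_j(n)$ is within $1/(10d^2)$ of its mean $(n/N)(L+2\kappa t_j)$. Its variance at time $2N$ is at most $100dL^2/(pN)$. Kolmogorov's inequality and a union bound therefore give a failure probability of at most $10^4d^6L^2/(pN)$.

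Work on these events and (A.5), and let $j\in\mathcal J$. For every $l\le d$,
$$\begin{aligned}S_l(n_j)&\le t_j(L+2\kappa t_l)+\kappa(5-t_l^2)+\frac1{10d^2}\\&=Lt_j+\kappa\{5+t_j^2-(t_j-t_l)^2\}+\frac1{10d^2},\end{aligned}$$
while $S_j(n_j)\ge Lt_j+\kappa(5+t_j^2)-1/(10d^2)$. For $l\ne j$ we have $\kappa(t_j-t_l)^2\ge1/(4d^2)$. So at time $n_j$, coordinate $j$ has strictly the largest eigenvalue in its block, and $L\le S_j(n_j)\le12L$.

At most $d_0+1\le k_{n_j}$ eigenvalues of $n_j\Gamma_{n_j}$ are at least $S_j(n_j)$. The whole eigenspace containing $e_j$ is therefore retained, and
$$\langle W_{n_j},e_j\rangle=\frac{T_j}{S_j(n_j)+n_j\alpha_{n_j}},\qquad T_j=\sum_{i\le n_j}\langle X_i,e_j\rangle\epsilon_i .$$
The denominator is at most $(12+2C_0)L$. The $T_j$ involve disjoint observations, so they are independent under $P_{\mathcal X}$. Moreover,
$$P_{\mathcal X}(T_j\ge L/30)\ge cN^{-1/30},\qquad j\in\mathcal J .$$
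For $s=1$, this holds because $T_j$ is centered Gaussian with variance at least $L=\log N$. For $s=2$, the large draw has a coefficient of modulus at least $\sqrt L=\log N$, and the rest of $T_j$ is independent and symmetric. This gives the bound with $c=1/4$.

Since $|\mathcal J|\ge cN^{1/21}$, some $j\in\mathcal J$ has $T_j\ge L/30$ with probability tending to one. Hence
$$P\Big(\max_{N_r\le n\le2N_r}\|W_n\|\ge\frac1{30(12+2C_0)}\Big)\to1,$$
and strong consistency fails. ∎

### A.4. Proof of Theorem 4

Write $k=k_n$, $\mu=\lambda_k$, $z_j=\langle\theta,\hat v_j\rangle$, and $\delta=D(n,k)$. By Lemma A.3, $\delta=O_P(V_n^{1/2})$, so we may work on $\{\delta\le1/4\}$. There, $|\hat\lambda_j/\lambda_j-1|\le2\delta$ for $j\le k$, and $\Gamma_n+\mu\ge(1-\delta)(\Gamma+\mu)$. With $\|x\|_*^2=\langle(\Gamma_n+\mu)x,x\rangle$, it follows that
$$|\langle(\Gamma-\Gamma_n)x,y\rangle|\le2\delta\|x\|_*\|y\|_*,\qquad\langle(\Gamma_n+\mu)^{-1}\theta,\theta\rangle\le\frac{\beta_n}{(1-\delta)\mu}.\tag{A.6}$$
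In particular, $\langle\Gamma x,x\rangle=(1+O(\delta))\langle\Gamma_nx,x\rangle$ on the span of $\hat v_1,\dots,\hat v_k$.

Let $\hat Q$ project onto the orthogonal complement of that span. Put $\hat R=\hat Q\theta$ and $T=\sum_{j\le k}z_j\hat v_j/(\hat\lambda_j+\alpha)$. The bias is $-(\hat R+\alpha T)$, so
$$\mathcal R_n(\alpha)=\langle\Gamma\hat R,\hat R\rangle+2\alpha\langle\Gamma\hat R,T\rangle+\alpha^2\langle\Gamma T,T\rangle+\frac{\sigma^2}n\sum_{j\le k}\frac{\hat\lambda_j\langle\Gamma\hat v_j,\hat v_j\rangle}{(\hat\lambda_j+\alpha)^2}.\tag{A.7}$$
After subtracting $\mathcal R_n(0)$, the last two terms give the right side of (3.2). For $\alpha\le\mu$,
$$\frac1n\sum_{j\le k}\frac{\alpha(2\lambda_j+\alpha)}{(\lambda_j+\alpha)^2}\ge\frac34\alpha V_n .$$
It therefore remains to show that $\langle\Gamma\hat R,T\rangle=o_P(V_n)$, uniformly in $\alpha$.

We bound $\hat R$ by the argument of Davis and Kahan (1970). Let $\Pi$ project onto the span of the $v_j$ with $\lambda_j\ge2\mu$. Then
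$$\hat Q\Pi=(\Gamma_n\hat Q)(\hat Q\Pi)(\Gamma^{-1}\Pi)+\hat Q(\Gamma-\Gamma_n)\Gamma^{-1}\Pi .$$
Taking norms gives $\|\hat Q\Pi\|_\infty\le\frac34\|\hat Q\Pi\|_\infty+\frac32\delta$. Hence $\|\hat R\|\le b_n+6\delta\|\theta\|$.

Next, $\langle\Gamma_n\hat R,T\rangle=0$ and $\|\hat R\|_*^2\le\frac52\mu\|\hat R\|^2$, while $\|T\|_*^2\le12\beta_n/\mu$ by (A.6). Using (A.6) again, and then (H.6),
$$|\langle\Gamma\hat R,T\rangle|\le C\delta(b_n+\delta)\sqrt{\beta_n}=o_P(V_n).$$
This proves (3.2).

By (A.6), $\sum_{j\le k}z_j^2/\hat\lambda_j\le(2+O(\delta))\beta_n/\mu$. So, with probability tending to one,
$$\mathcal R_n(\alpha)-\mathcal R_n(0)\le-\tfrac12\sigma^2\alpha V_n+3\alpha^2\beta_n/\mu\qquad\text{for all }0<\alpha\le\mu .\tag{A.8}$$
Part (i) follows because $V_n\to0$, $\beta_n\to0$, and $\mu V_n\ge1/n$.

For (ii), take $\alpha=c\mu$ with $c$ small. Then (A.8) is at most $-c\sigma^2\mu V_n/4$. On the other hand, (A.6) gives $\langle\Gamma\hat R,\hat R\rangle\le C\|\hat R\|_*^2\le C\mu\beta_n$. By (A.7), $\mathcal R_n(0)\le C(\mu\beta_n+k/n)\le C\mu V_n$, which completes the proof. ∎

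### A.5. Technical lemmas

**Lemma A.1.** *Under (H.1), $B_n\to0$ a.s.*

**Proof.** By the strong law in the space of Hilbert–Schmidt operators, $\|\Gamma_n-\Gamma\|_\infty\to0$ a.s. Hence $\hat\lambda_{k_n+1}\to0$. We have $\|I-G_n\Gamma_n\|_\infty\le1$ and $\|(I-G_n\Gamma_n)\Gamma_n\|_\infty\le\alpha_n+\hat\lambda_{k_n+1}$. So, for every $h\in H$,
$$\|B_n\|\le\|\theta-\Gamma h\|+(\|\Gamma_n-\Gamma\|_\infty+\alpha_n+\hat\lambda_{k_n+1})\|h\|.$$
The range of $\Gamma$ is dense, and the claim follows. ∎

The next inequality has the operator norm of the covariance, rather than its trace, in the exponent. Bounds of this type are classical for bounded summands. We include a proof for exponential tails, which combines a smoothing of the norm in the spirit of Pinelis (1994) with a variant of Le Cam's Poissonization.

**Lemma A.2.** *Let $\xi_1,\dots,\xi_n$ be independent centered elements of a separable Hilbert space, let $\rho>0$, and let $0<x\le1$. Put $Q=\sum_iE(e^{\rho\|\xi_i\|}\xi_i\otimes\xi_i)$. If $\|Q\|_\infty\le1/\rho$ and $\operatorname{tr}Q\le x^2/81$, then*
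$$P\Big(\max_{l\le n}\Big\|\sum_{i\le l}\xi_i\Big\|\ge x\Big)\le e^{-x^2\rho/18}.$$

**Proof.** Put $q=x/9$, $t=x\rho/3$, and $h(y)=(q^2+\|y\|^2)^{1/2}$. For given $y,z$, let $b=h(y+z)-h(y)$ and $a=\langle y,z\rangle/h(y)$. Then $|a|,|b|\le\|z\|$. Convexity of $h$ and concavity of the square root give $a\le b\le a+\|z\|^2/(2q)$. Therefore
$$e^{tb}\le e^{ta}+t(b-a)e^{tb}\le1+ta+e^{t\|z\|}\Big(\frac{t^2a^2}2+\frac{t\|z\|^2}{2q}\Big).$$
Let $\zeta_1,\dots,\zeta_n$ be i.i.d., with law equal to the average of the laws of the $\xi_i$. Since $t\le\rho$,
$$Ee^{th(y+\zeta_1)}\le e^{th(y)}\Big\{1+\frac1n\Big(\frac{t^2}{2\rho}+\frac{tq}2\Big)\Big\}.$$
Iterating from $h(0)=q$ gives $E\exp(t\|\sum_l\zeta_l\|)\le\exp\{3tq/2+t^2/(2\rho)\}=e^{tx/3}$.

The $\zeta_l$ can be realized as follows. Draw independent uniform indices $I_1,\dots,I_n$. Set $\zeta_l=\xi_{I_l}$ when $I_l$ appears for the first time, and use a fresh independent copy of $\xi_{I_l}$ otherwise. Then
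$$E\Big(\sum_l\zeta_l\,\Big|\,\xi_1,\dots,\xi_n\Big)=\{1-(1-1/n)^n\}\sum_i\xi_i,$$
and the factor in braces is at least $1/2$. Jensen's inequality yields $E\exp(t\|\sum_i\xi_i\|/2)\le e^{tx/3}$. By Doob's inequality, the required probability is at most $e^{-tx/6}$. ∎

**Lemma A.3.** *Under (H.1)–(H.4), there are $c,C>0$ such that the variables $D=D(n,m)$ and $M=M(n,m)$ in (A.1) satisfy the following for all $n$ and $m$.*

*(i) $ED^2+EM^2\le C\Lambda_m/n$.*

*(ii) If $0<x\le1$ and $\Lambda_m/n\le cx^2$, then $P(D\ge x)+P(M\ge x)\le2\exp(-cx^2n\lambda_m)$.*

*(iii) For $l\le2n$,*
$$-Dn(\Gamma+\lambda_m)\le l(\Gamma_l-\Gamma)\le Dn(\Gamma+\lambda_m).$$
*In particular, the eigenvalues of $\Gamma_n$ satisfy $|\hat\lambda_j-\lambda_j|\le2D\lambda_j$ for $j\le m$.*

**Proof.** By (H.2) and (H.4),
$$\|AX\|\le\frac{c_1}{n\lambda_m},\qquad n\|A\Gamma A\|_\infty\le\frac1{n\lambda_m},\qquad n\operatorname{tr}(A\Gamma A)\le\frac{(1+K)\Lambda_m}n .$$
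Since $y^2\le8e^{y/2}$ for $y\ge0$, (H.3) implies
$$E(\epsilon^2e^{|\epsilon|/(2c_2)}\mid X)\le16c_2^2 .\tag{A.9}$$
Take $\rho=cn\lambda_m$ with $c$ small. For the summands $\xi_i=\epsilon_iAX_i$, $i\le2n$, the operator $Q$ of Lemma A.2 is at most $32c_2^2\,nA\Gamma A$.

Now consider $\xi_i'=AX_i\otimes X_i-A\Gamma$ in the space of Hilbert–Schmidt operators. Here $\rho\|\xi_i'\|_{HS}\le1$ and $E\|\xi_i'\|_{HS}^2\le c_1^2\operatorname{tr}(A\Gamma A)$. For $\|U\|_{HS}=1$,
$$E\langle\xi_i',U\rangle_{HS}^2\le E\langle AX,UX\rangle^2\le c_1^2E\|U^*AX\|^2\le c_1^2\|A\Gamma A\|_\infty .$$
For both families, then, $\operatorname{tr}Q\le C\Lambda_m/n$ and $\|Q\|_\infty\le C/(n\lambda_m)\le1/\rho$. Doob's $L^2$ inequality gives (i), and Lemma A.2 gives (ii).

The self-adjoint operator $A^{1/2}l(\Gamma_l-\Gamma)A^{1/2}$ is similar to $A\,l(\Gamma_l-\Gamma)$. Its norm equals its spectral radius, and so is at most $D$. This and the min–max principle give (iii). ∎

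**Lemma A.4.** *Assume (H.1) and (H.3), and put $\hat\rho_n=n(\hat\lambda_{k_n}+\alpha_n)$.*

*(i) If $\hat V_n\to0$ in probability, then $W_n\to0$ in probability.*

*(ii) If $\hat V_n\to0$ and $\hat\rho_n/\log^2n\to\infty$ a.s., then $W_n\to0$ a.s. Under (H.2), $\log^2n$ may be replaced by $\log n$.*

**Proof.** Write $W_n=\sum_iw_i\epsilon_i$ with $w_i=G_nX_i/n$. The operator $\sum_iw_i\otimes w_i=G_n\Gamma_nG_n/n$ has trace $\hat V_n$ and norm at most $1/\hat\rho_n$. Chebyshev's inequality under $P_{\mathcal X}$ gives (i).

For (ii), we have $\|w_i\|\le\hat\rho_n^{-1/2}$ in general, and $\|w_i\|\le c_1/\hat\rho_n$ under (H.2). Take $\rho=c\hat\rho_n^{1/2}$ in the first case and $\rho=c\hat\rho_n$ in the second, with $c$ small. Fix $x\in(0,1]$. By (A.9), for almost every covariate sequence, Lemma A.2 applies under $P_{\mathcal X}$ for all large $n$. Since $\rho/\log n\to\infty$, we get $\sum_nP_{\mathcal X}(\|W_n\|\ge x)<\infty$, and the Borel–Cantelli lemma concludes. ∎

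**Lemma A.5.** *Under (H.3) and (H.5), there is $c_*\in(0,1)$ with the following property. Let $T=\sum_iw_i\epsilon_i$ be a finite sum whose weights depend only on the covariates, and let $\omega^2=\sum_i\|w_i\|^2$. Then $P_{\mathcal X}(\|T\|\ge c_*\omega)\ge c_*$. For real weights, $P_{\mathcal X}(T\ge c_*\omega)$ and $P_{\mathcal X}(-T\ge c_*\omega)$ are both at least $c_*$. In particular, $P_{\mathcal X}(\|W_n\|\ge c_*\hat V_n^{1/2})\ge c_*$.*

**Proof.** We may take $\omega=1$. Under $P_{\mathcal X}$, we have $c_3\le E\|T\|^2\le C$ and
$$E\|T\|^4\le3(E\|T\|^2)^2+\sum_i\|w_i\|^4E\epsilon_i^4\le C .$$
The Paley–Zygmund inequality gives the first claim. For real weights, Hölder's inequality gives $E|T|\ge(ET^2)^{3/2}(ET^4)^{-1/2}\ge c$. Since $T$ is centered, its positive and negative parts each have mean at least $c/2$. Apply the Paley–Zygmund inequality to each part. ∎
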